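\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\WMSE}{\operatorname{WMSE}_\delta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{R_{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Exact Worst-Case Efficiency of Weighted A-Optimal Item Selection without Item Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted A-optimal rule for multidimensional computerized adaptive testing (MCAT) is asymptotically optimal when item types can be reused without limit. We determine how much it can lose when each item is available only once. For the multidimensional two-parameter logistic model with a compact ability space, a fixed positive nuisance weight, and bounded, nondegenerate item pools, its population-averaged weighted mean squared error is asymptotically at most $\Rs$ times that of any adaptive procedure. The constant $\Rs$ is universal and is defined by two scalar differential equations. We prove that $1.15<\Rs<1.2$; numerical integration gives $\Rs\approx1.183$. No smaller constant holds in all dimensions: on suitable pools, a nonadaptive test beats the rule by a factor arbitrarily close to $\Rs$ at every interior ability. The proof also shows that the worst-case approximation ratio of greedy A-optimal design with initial leverage at most $h\le1$ is $\Rs+O(\sqrt h)$. The previous upper bound tends to $e/(e-1)\approx1.582$ as $h\to0$.
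\end{abstract}

\section{Introduction}
A multidimensional computerized adaptive test (MCAT) measures several abilities and chooses each item in light of the earlier responses. A standard choice is the item that most reduces the trace of the inverse Fisher information \cite{vdl,mvdl}. This A-optimal rule is myopic, since it treats each item as if it were the last. A testing program needs to know how much accuracy this costs.

Asymptotic theory for one ability was developed by Chang and Ying \cite{cy}. For several abilities, Li and Zhao \cite{lz} showed that myopia costs nothing asymptotically if items can be repeated. Lee and Li \cite{ll} extended this result to a weighted rule that separates intentional from nuisance abilities. They also studied the operational regime, which they call R2, in which every item has its own parameters and is given at most once. For R2 they proved asymptotic normality, assuming that the information grows linearly and stabilizes. They left open whether an exact optimality theory is possible there.

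A parallel literature treats greedy A-optimal design when the information of each experiment is known. The criterion is not supermodular, so the guarantee of Nemhauser, Wolsey, and Fisher \cite{nwf} does not apply. Bian et al.\ \cite{bian} and Chamon and Ribeiro \cite{cr} gave instance-dependent guarantees for the reduction in risk. The closest result to ours is due to Mussmann \cite{mus}. Working with the reciprocal of the risk, he proved that the greedy risk is at most $e/(e-1)+h$ times the optimum, where $h$ is the largest initial leverage. His lower bound shows that linear growth is necessary for large $h$. Long tests correspond to the opposite limit $h\to0$, where that work leaves the ratio anywhere between $1$ and $1.582$.

In this paper, we find the exact ratio in that limit. It is a constant $\Rs\in(1.15,1.2)$, numerically about $1.183$. We then show that the same constant is the worst-case asymptotic loss of the weighted A-optimal rule under R2, over all dimensions and all bounded, nondegenerate pools. Hence the optimality theorems of \cite{lz,ll} fail without reuse. On the other hand, the asymptotic efficiency of the rule on such pools, averaged over examinees, always exceeds $5/6$. This guarantee assumes neither growth nor stabilization of the information collected by the rule, and it allows competing estimators to be biased.

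The upper bound comes from a potential function, and the worst pools are built from its equality conditions. This strategy is in the spirit of performance estimation for optimization methods \cite{dt}. We also use a randomly shifted geometric grid, a standard device in approximation algorithms. The decoy items in our construction are reminiscent of the classical hard instances for greedy coverage.

Section~\ref{s:prob} gives the model, and Section~\ref{s:meth} gives the rule and the benchmarks. Section~\ref{s:theory} states the results. Section~\ref{s:ex} illustrates how the loss arises, and Section~\ref{s:disc} discusses what remains open. The proofs are in the appendices.

\section{Problem Formulation}\label{s:prob}
A test of length $T$ draws distinct items $j_1,\dots,j_T$ from a finite pool $\mathcal J_T$. The ability $\theta$ lies in $\Theta\subset\mathbb R^d$. Given the past, the response $Y_t$ is Bernoulli with mean $p_{j_t}(\theta)$, where
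\[
p_j(\theta)=\{1+\exp(b_j-\alpha_j^\top\theta)\}^{-1}.
\]
The discriminations $\alpha_j\in\mathbb R^d$ and difficulties $b_j\in\mathbb R$ are known. No relation is required between the pools for different $T$, so the setting includes regime R2 of \cite{ll}.

As in \cite{mvdl,ll}, the first $d_I\ge1$ abilities are intentional and the other $d-d_I$ are nuisance abilities. For a weight $\delta\in(0,1]$, put
\[
W=\operatorname{diag}(I_{d_I},\,\delta I_{d-d_I}).
\]
The quantities $d$, $\delta$, and $\Theta$ stay fixed as $T\to\infty$.

\section{Methods and Evaluation Metrics}\label{s:meth}
\subsection{Ability Estimator and Item-Selection Rule}
Let $\hat\theta_t$ be the maximum likelihood (ML) estimator over $\Theta$ after $t$ responses. Write
\[
\mathcal I_j(\theta)=p_j(\theta)\{1-p_j(\theta)\}\alpha_j\alpha_j^\top,
\qquad \Lambda_t(\theta)=\sum_{s\le t}\mathcal I_{j_s}(\theta).
\]
After $n_0$ prescribed starting items, the weighted A-optimal rule selects
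\begin{equation}\label{e:rule}
j_{t+1}\in\mathop{\arg\min}_{j\in\mathcal J_T\setminus\{j_1,\dots,j_t\}}
\tr\big[W\{\Lambda_t(\hat\theta_t)+\mathcal I_j(\hat\theta_t)\}^{-1}\big],
\end{equation}
with ties broken in any deterministic way. The case $\delta=1$ is the ordinary A-optimal rule.

\subsection{Evaluation Metrics}
The weighted mean squared error of an estimator $\tilde\theta_T$, and its average over a population density $\pi$, are
\[
\WMSE(\tilde\theta_T;\theta)=\E_\theta\|W^{1/2}(\tilde\theta_T-\theta)\|^2,\qquad
\WMSE(\tilde\theta_T;\pi)=\int_\Theta\WMSE(\tilde\theta_T;\theta)\,\pi(\theta)\,d\theta .
\]
We also compare with an oracle that knows $\theta$ and assembles the whole test at once. Its value is
\[
v_T(\theta)=\min_{S\subset\mathcal J_T,\ |S|=T}\tr\Big[W\Big\{\sum_{j\in S}\mathcal I_j(\theta)\Big\}^{-1}\Big],
\]
where a singular sum has value $+\infty$.

\section{Worst-Case Efficiency and Sharpness}\label{s:theory}
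In the following assumptions, $c_0$, $C_0$, and $n_0$ are positive constants that do not depend on $T$.

\begin{assumption}[Boundedness]\label{a:1}
The set $\Theta$ is compact and convex with nonempty interior. All items satisfy $\|\alpha_j\|\le C_0$ and $|b_j|\le C_0$.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a:2}
For all large $T$, some $T$ items of $\mathcal J_T$ satisfy $\sum\alpha_j\alpha_j^\top\succeq c_0TI$. The $n_0$ starting items satisfy $\sum\alpha_j\alpha_j^\top\succeq c_0I$.
\end{assumption}

The first part of Assumption~\ref{a:2} says that $v_T=O(1/T)$. The second part makes \eqref{e:rule} well defined.

We next define the constant. Let $\nu$ be the solution, analytic at $0$, of
\begin{equation}\label{e:nu}
\nu'(\psi)=\cot\psi\,\frac{1-\nu^2}{2\nu}-1,\qquad \nu(0)=1,
\end{equation}
and let $\psi_*$ be the first positive root of $2\nu(\psi)\tan\psi=1$. For $R\in[1.15,1.2]$, let $X_R$ be the solution, analytic at $0$, of
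\begin{equation}\label{e:X}
c\,X(c)X'(c)=2\Big\{R-1-\frac{(X-c)_+^2}{1-c^2}\Big\},\qquad X(0)=\sqrt{R-1}.
\end{equation}
Then $\Rs$ is the root $R$ of
\begin{equation}\label{e:match}
\cos\psi_*\;X_R(\cos\psi_*)=2\big(1-\sqrt R\,\sin\psi_*\big).
\end{equation}
Lemma~\ref{l:ode} shows that this root exists, is unique, and lies in $(1.15,1.2)$. Numerical integration gives $\psi_*\approx0.622$, $\Rs\approx1.183$, and $1/\Rs\approx0.845$. These three approximations are not used in the proofs.

\begin{theorem}[Universal efficiency bound]\label{t:upper}
Suppose Assumptions~\ref{a:1} and~\ref{a:2} hold and items are selected by \eqref{e:rule}.
\begin{enumerate}
\item (Information) There is $\kappa>0$ such that, for all large $T$ and all $\theta\in\Theta$, with $P_\theta$-probability at least $1-\exp(-T^{1/6}/\kappa)$,
\[
\tr\{W\Lambda_T(\theta)^{-1}\}\le(\Rs+\kappa T^{-1/6})\,v_T(\theta).
\]
\item (Population risk) Let $\pi$ be a continuous density on $\Theta$. Let $\tilde\theta_T$ be any estimator, under any adaptive and possibly randomized selection of $T$ distinct items from $\mathcal J_T$. Then
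\[
\limsup_{T\to\infty}\frac{\WMSE(\hat\theta_T;\pi)}{\WMSE(\tilde\theta_T;\pi)}\le\Rs .
\]
\item (Individual risk) If $\theta$ is an interior point and $\Lambda_T(\hat\theta_T)/T$ converges in $P_\theta$-probability to a deterministic matrix, then $\limsup_T\WMSE(\hat\theta_T;\theta)/v_T(\theta)\le\Rs$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:stat}.\end{proof}

The next theorem shows that $\Rs$ cannot be lowered in the first two statements.

\begin{theorem}[Sharpness]\label{t:lower}
For every $\epsilon>0$ there is a dimension $d$ with the following property. Let $d_I=1$, let $\delta\in(0,1]$, and let $\Theta\subset\mathbb R^d$ be as in Assumption~\ref{a:1}. There are pools and starting items satisfying Assumptions~\ref{a:1} and~\ref{a:2}, with nonnegative discriminations and distinct difficulties, and nonadaptive tests of length $T$ from these pools with ML estimator $\tilde\theta_T$, such that
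\[
\liminf_{T\to\infty}\frac{\WMSE(\hat\theta_T;\theta)}{\WMSE(\tilde\theta_T;\theta)}\ge\Rs-\epsilon
\]
at every interior $\theta$. The same holds with any density $\pi$ in place of $\theta$. Moreover, for large $T$, we have $\tr\{W\Lambda_T(\theta)^{-1}\}\ge(\Rs-\epsilon)v_T(\theta)$ for all $\theta\in\Theta$ and all response sequences.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:stat}.\end{proof}

Both theorems rest on a finite-sample result about experimental design. An \emph{instance} consists of positive definite matrices $M_0$ and $W$, finitely many vectors $z_j$, and a budget $n$. The cost of an index set $S$ of size $n$ is $\tr\{W(M_0+\sum_{j\in S}z_jz_j^\top)^{-1}\}$. The greedy algorithm takes $n$ steps, each time adding an unused index that lowers the cost most. Let $\rho(h)$ be the supremum of the ratio of greedy cost to minimum cost, over all instances of all dimensions with $\max_jz_j^\top M_0^{-1}z_j\le h$.

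\begin{theorem}[Greedy A-optimal design]\label{t:design}
There is an absolute constant $\kappa$ such that
\[
\Rs\le\rho(h)\le\Rs+\kappa\sqrt h\qquad(0<h\le1).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:up} for the upper bound and Appendix~\ref{ap:low} for the lower bound.\end{proof}

\begin{remark}[Growth and stabilization]
Linear growth of the smallest eigenvalue of $\Lambda_T$ is an assumption in the R2 theory of \cite{ll}. Lemma~\ref{l:growth} proves it for rule \eqref{e:rule} under Assumptions~\ref{a:1} and~\ref{a:2}. Stabilization is used only in the third statement of Theorem~\ref{t:upper}.
\end{remark}

\section{An Illustration}\label{s:ex}
The mechanism is visible with one intentional and one nuisance ability, in the idealized case of divisible items and negligible $\delta$. Take test length $1$ and three item types with information $zz^\top$. The types $z=(1,1)$ and $z=(1,-1)$ have supply $1/4$ each. The third type is plentiful and is infinitesimally weaker than $z=(1,-1/3)$.

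The myopic rule alternates between the first two types, whose nuisance loadings cancel. When both run out, it turns to the third. A planner instead takes $1/4$ of the first type and $3/4$ of the third. The two information matrices are
\[
\begin{pmatrix}1&-1/6\\-1/6&5/9\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&0\\0&1/3\end{pmatrix},
\]
and the variances for the intentional ability are $20/19$ and $1$.

The second type is a decoy. It is attractive when it is chosen, but the items that come later load on the nuisance ability in the same direction. Appendix~\ref{ap:low} repeats this step many times, with a new nuisance ability each time.

\section{Discussion and Future Work}\label{s:disc}
Without item reuse, the weighted A-optimal rule is not asymptotically optimal, and its worst-case loss is exactly $\Rs$. This limits the benefit of planning ahead. Methods that assemble whole tests, such as shadow tests \cite{vv} or rounded convex relaxations \cite{wys}, have room to improve on the rule. Under Assumptions~\ref{a:1} and~\ref{a:2}, however, no method can asymptotically remove more than one sixth of its population risk.

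The results have limitations. The extremal pools are artificial, and their dimension grows as the ratio approaches $\Rs$. We do not know the sharp constant for a fixed $d\ge2$. The statistical statements are asymptotic, and we have not evaluated the constants in the error terms. Content constraints, exposure control, and the endpoint $\delta=0$ are not covered. It would also be of interest to find the corresponding constants for the other criteria considered in \cite{ll}.

\appendix
\numberwithin{equation}{section}

\section{The Constant and Its Certificate}\label{ap:ode}
We use the Briot--Bouquet theorem \cite[Ch.~11]{hille}. If $G$ is analytic near $(0,u_0)$, $G(0,u_0)=0$, and $\partial_uG(0,u_0)$ is not a positive integer, then $tu'=G(t,u)$ has exactly one solution that is analytic at $0$ with $u(0)=u_0$. It applies to \eqref{e:nu} and \eqref{e:X}, where the partial derivatives are $-1$ and $-4$. Write $c_*=\cos\psi_*$.

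\begin{lemma}\label{l:ode}
\begin{enumerate}
\item On $(0,0.64]$ we have $1-\psi/2<\nu<1-0.48\psi$ and $-1<\nu'<0$. Also $0.617<\psi_*<0.632$.
\item Each $X_R$ exists on $[0,0.82]$ and has $X_R'>0$. Equation \eqref{e:match} has exactly one root $\Rs$ in $[1.15,1.2]$, and it is not an endpoint.
\item For $X=X_{\Rs}$ we have $0.86<X(c_*)<0.95$. On $[0,c_*]$ we have $c<X<1$ and $X'<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Since $\nu=1-\psi/2+\psi^2/24+O(\psi^3)$, the two bounds hold near $0$. On $(0,0.64]$ we have $1-0.4\psi^2\le\psi\cot\psi\le1-\psi^2/3$. At a first contact with the lower line, \eqref{e:nu} gives $\nu'>-1/2$, because $(1-0.4\psi^2)(1-\psi/4)>1-\psi/2$. At a first contact with the upper line it gives $\nu'<-0.48$, because
\[
13(1-0.48\psi)-12(1-\psi^2/3)(1-0.24\psi)\ge1-3.36\psi+3.38\psi^2>0 .
\]
Neither contact is possible. It follows that $0<\nu'+1\le1/(2-\psi)<1$. Finally, $(2-0.96\psi)\tan\psi<1$ for $\psi\le0.617$, and $(2-\psi)\tan\psi>1$ at $\psi=0.632$.

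2. Put $E=(1-cX)/(1-c^2)$. Where $X\ge c$, differentiating \eqref{e:X} gives
\begin{equation}\label{e:second}
cXX''+cX'^2+XX'=\frac{4(X-c)}{1-c^2}\,(E-X').
\end{equation}
In particular $X'(0)=4/5$. At a first zero of $X'$ in $(0,0.82]$ we would have $X>c$ and $E=1-c\sqrt{(R-1)/(1-c^2)}>0$. Then $X''>0$, which is impossible. So $X$ increases, and $cXX'\le2(R-1)$ prevents blow-up.

Solutions for $R_1<R_2$ cannot meet, so $J=X_{R_2}^2-X_{R_1}^2$ is positive. We have $J(0)=R_2-R_1$ and $cJ'\le4(R_2-R_1)-2J$ on $[0,0.19]$, and $cJ'\le4(R_2-R_1)$ afterwards. Thus $J=O(R_2-R_1)$. The left side minus the right side of \eqref{e:match} is therefore continuous and strictly increasing in $R$.

For $R=1.15$ we have $X_R<(1+c)/2$. This holds at $0$, and a first contact would have $X_R'<1/2$, because $c^3+2c^2-2.2c+0.8>0$.

For $R=1.2$ we have $X_R>v$, where $v=\sqrt{0.16+0.8c}$. This holds at $0$, and a first contact is excluded if $(v-c)_+<(1-c)\sqrt{(1+c)/5}$. For $c>1/4$ that inequality follows from $v\le(1+c)/2$. For $c\le1/4$ use $v\le0.41+0.8c$ and check $c=0$ and $c=1/4$, which suffices since the right side is concave.

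With $c=\cos\psi$, the functions
\[
c(1+c)/2-2(1-\sqrt{1.15}\sin\psi)\quad\text{and}\quad c\,v(c)-2(1-\sqrt{1.2}\sin\psi)
\]
increase on $[0.617,0.632]$. The first is below $-0.003$ at $0.632$, and the second is above $0.002$ at $0.617$. This gives the required change of sign.

3. The bounds on $X(c_*)$ follow from \eqref{e:match} and the ranges of $\psi_*$ and $\Rs$. As long as $X\ge c$ we have $E\le1$, so \eqref{e:second} prevents $X'$ from reaching $1$. At a first zero of $X-c$ we would then have $X'=2(\Rs-1)/c^2<1$. The same inequality would hold at all later zeros, so $X-c$ could not become positive again. This contradicts $X(c_*)>0.86>c_*$.
\end{proof}

From now on $R=\Rs$, $X=X_R$, $x_-=\sqrt{R-1}$, $x_*=X(c_*)$, and $x_+=\sqrt R$.

\begin{lemma}[Certificate]\label{l:cert}
There are functions $c(x)$ and $y(x)$ on $(0,\infty)$ with the following properties, where
\[
g=1-c^2,\qquad m=c-y',\qquad \zeta=-xg'.
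\]
\begin{enumerate}
\item The function $c$ is continuous and nondecreasing, $y$ is convex and $C^1$, and $m\ge0$. We have $(c,y)=(0,1)$ for $x\le x_-$ and $(c,y)=(1,x)$ for $x\ge x_+$.
\item On $(x_-,x_+)$, both $m$ and $\zeta$ lie between positive multiples of $\varrho=\min(x-x_-,x_+-x)$. There, $Z=x^2m^2/\zeta$ satisfies
\begin{equation}\label{e:cert}
x^2+\frac{(y-xc)^2}{g}+Z=R .
\end{equation}
Extended by zero, $Z$ is Lipschitz.
\item Put $Z_\epsilon(x)=\epsilon x^2m(x)^2/\{g(x)-g(xe^\epsilon)\}$ on $(x_-,x_+)$, and $Z_\epsilon=0$ elsewhere. Then $Z_\epsilon\le Z+O(\epsilon)$, uniformly in $x$ and $0<\epsilon\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Phase I: $x_-\le x\le x_*$.} Let $y=1$ and let $c$ be the inverse function of $X$. Then $m=c$, $\zeta=2xc/X'$, and $Z=cxX'/2$. Since
\[
x^2+(1-xc)^2/g=1+(x-c)^2/g,
\]
identity \eqref{e:cert} is the same as \eqref{e:X}.

\emph{Phase II: $x_*\le x\le x_+$.} For $0<\psi\le\psi_*$ put $c=\cos\psi$ and $s=\sin\psi$, and define
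\begin{equation}\label{e:II}
\nu s\,\frac{dx}{d\psi}=-c\Big\{\sqrt R-x\,\frac{1+\nu^2}{2\nu}\Big\},\quad x(\psi_*)=x_*,
\qquad y=\sqrt R\,s+x(c-\nu s).
\end{equation}
The function $2\nu\sqrt R/(1+\nu^2)$ has negative derivative, and it exceeds $0.99>x_*$ at $\psi_*$. As $dx/d\psi$ vanishes at any contact with it, $x$ stays below this function when $\psi$ decreases. Hence $dx/d\psi<0$ and $x<\sqrt R$.

Write $\sqrt R-x=\psi\varphi$. Then
\[
\varphi'=\frac1\psi\Big\{\psi\cot\psi\,\frac{1+\nu^2}{2\nu^2}-1\Big\}\varphi
-\sqrt R\,\frac{(1-\nu)^2\cot\psi}{2\nu^2\psi}.
\]
The coefficients are analytic at $0$, so $\varphi$ is too. If $\varphi(0)=0$, then $\varphi'(0)=-\sqrt R/8$, contrary to $\varphi>0$. Thus $\psi\mapsto x$ is a diffeomorphism of $[0,\psi_*]$ onto $[x_*,x_+]$.

Differentiation with \eqref{e:nu} and \eqref{e:II} gives
\[
y'(x)=c-2\nu s,\qquad m=2\nu s,\qquad Z=2x\nu\sqrt R-x^2(1+\nu^2).
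\]
Together with $(y-xc)/s=\sqrt R-x\nu$, this gives \eqref{e:cert}. The $\psi$-derivative of $y'$ is $s-c(1+\nu^2)/\nu<0$, so $y$ is convex in $x$. At $x_*$ we have $y'=0$ by the definition of $\psi_*$, and $y=1$ by \eqref{e:match}. At $x_+$ we have $y=x_+$ and $y'=1$.

\emph{Regularity.} All these functions are smooth on each closed phase. By \eqref{e:cert}, $Z$ and hence $\zeta$ are continuous at $x_*$. Both $m$ and $\zeta$ have simple zeros at $x_\pm$ and are positive in between. This proves the first two statements and shows that $g'$ is Lipschitz.

If $\varrho/\epsilon$ exceeds a large constant, then $g(x)-g(xe^\epsilon)=\epsilon\zeta\{1+O(\epsilon/\varrho)\}$. Since $Z=O(\varrho)$, we get $Z_\epsilon=Z+O(\epsilon)$. Otherwise $g(x)-g(xe^\epsilon)$ is at least a positive multiple of $\varrho^2$, and $Z_\epsilon=O(\epsilon)$.
\end{proof}

\section{The Upper Bound for Greedy Design}\label{ap:up}
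As in \cite{mus}, we work with $F(M)=1/\tr(WM^{-1})$. We use the trace inner product on $d\times d$ matrices and put
\[
U(M)=F(M)M^{-1}W^{1/2},\qquad \mathcal T=\{G:\ip{G}{W^{1/2}}=0\}.
\]
Since $MU(M)=F(M)W^{1/2}$, we have $\ip{G}{MU(M)}=0$ for $G\in\mathcal T$. For every $U$ with $\ip{U}{W^{1/2}}=1$, we also have
\begin{equation}\label{e:pyth}
\ip{U}{MU(M)}=F(M),\qquad \ip{U}{MU}=F(M)+\|U-U(M)\|_M^2,
\end{equation}
where $\|G\|_M^2=\ip{G}{MG}$.

Consider a sequence of $n$ distinct indices, relabeled $1,\dots,n$. Put $M_t=M_0+\sum_{i\le t}z_iz_i^\top$, $F_t=F(M_t)$, and $U_t=U(M_t)$. Call the sequence \emph{$h$-greedy} if
\begin{equation}\label{e:hg}
\|U_t^\top z_j\|^2\le(1+h)(F_{t+1}-F_t)\qquad\text{for all }0\le t<n\text{ and }j\notin\{1,\dots,t\}.
\end{equation}
The Sherman--Morrison formula gives
\begin{equation}\label{e:sm}
F(M+zz^\top)-F(M)\ge\frac{\|U(M)^\top z\|^2}{1+z^\top M^{-1}z}.
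\end{equation}
So the greedy algorithm is $h$-greedy when the initial leverages are at most $h$. The upper bound of Theorem~\ref{t:design} therefore follows from the next lemma.

\begin{lemma}\label{l:main}
Let the sequence be $h$-greedy with $0<h\le1$. Let $|S|=n$ and $M_S=M_0+\sum_{j\in S}z_jz_j^\top$. Then $F(M_S)\le\{R+O(\sqrt h)\}F_n$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Write $F_S=F(M_S)$ and $U_S=U(M_S)$. If $F_{t+1}=F_t$ for some $t$, then \eqref{e:hg} gives $F_S\le\ip{U_t}{M_SU_t}\le F_t$. We may thus assume that all increments are positive.

\emph{Step 1: the potential.} Put $a_j=U_S^\top z_j$ for $j\in S$ and $a_j=0$ otherwise. Let $S_t=S\setminus\{1,\dots,t\}$, and define
\begin{align*}
K_t&=M_0U_S+\sum_{i\le t}z_ia_i^\top, & \Delta_t&=F_S-\ip{K_t}{U_t},\\
V_t&=\max_{G\in\mathcal T}\{2\ip{K_t}{G}-\|G\|_{M_t}^2\}, & L_t&=\sum_{j\in S_t}\|a_j\|,\\
N_t&=\|U_S\|_{M_0}^2+\sum_{i\le t}\|a_i\|^2, & B_t&=\#\{i\le t:i\notin S\}.
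\end{align*}
Since $M_SU_S-K_t=\sum_{j\in S_t}z_ja_j^\top$, identity \eqref{e:pyth} gives
\begin{equation}\label{e:Delta}
\Delta_t=\sum_{j\in S_t}\ip{a_j}{U_t^\top z_j}.
\end{equation}
With the functions of Lemma~\ref{l:cert} evaluated at $x$, the potential is
\[
H_t(x)=2(y-xy')\Delta_t+2y'L_t-gV_t+N_t-B_t .
\]
By \eqref{e:pyth}, $\Delta_0=F_S-F_0$ and $V_0=N_0-F_0$. Also $|S_n|=B_n$ and $2\|a\|-1\le\|a\|^2$. Therefore
\begin{equation}\label{e:ends}
H_0(x)=2F_S-F_0\quad(x\le x_-),\qquad H_n(x)=2L_n+N_n-B_n\le F_S\quad(x\ge x_+).
\end{equation}

\emph{Step 2: blocks.} Let $\epsilon=\sqrt h$, and put
\[
\ell_i=\min_{1\le t\le i}(F_t-F_{t-1}),\qquad \xi_i=\{(1+h)\ell_i\}^{-1/2}.
\]
The $\xi_i$ are nondecreasing. Multiplying $W$ by a scalar affects neither \eqref{e:hg} nor the claim, so we arrange that $\xi_n=x_+e^\epsilon$.

Let $\omega$ be uniform on $[0,1)$. For $k\in\mathbb Z$ put $x_k=e^{(k+\omega)\epsilon}$ and $t_k=\#\{i:\xi_i<x_k\}$. Let $\bar k$ be the least $k$ with $x_k\ge x_+$. For $k\le\bar k$ we have $t_k<n$, and the increment at step $t_k+1$ equals $\ell_{t_k+1}$. So \eqref{e:hg} and \eqref{e:Delta} give
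\begin{equation}\label{e:level}
\|U_{t_k}^\top z_j\|\le1/x_k\quad(j\notin\{1,\dots,t_k\}),\qquad x_k\Delta_{t_k}\le L_{t_k}.
\end{equation}

\emph{Step 3: one block.} Fix $k<\bar k$ and write $x=x_k$, $t=t_k$, and $t'=t_{k+1}$. Sums run over $t<i\le t'$. Let $G$ attain the maximum in $V_{t'}$. Then $V_{t'}=\|G\|_{M_{t'}}^2$, and $K_{t'}-M_{t'}G$ is orthogonal to $\mathcal T$. Put
\[
r_i=U_t^\top z_i,\qquad \eta_i=a_i-G^\top z_i .
\]
Using $G$ as a candidate in $V_t$ shows that
\begin{equation}\label{e:b1}
V_{t'}-V_t\le\sum(\|a_i\|^2-\|\eta_i\|^2).
\end{equation}
As $G$ and $U_{t'}-U_t$ lie in $\mathcal T$, we have
\[
P:=\sum\ip{\eta_i-a_i}{r_i}=\ip{G}{M_{t'}(U_{t'}-U_t)}=\ip{K_{t'}}{U_{t'}-U_t}.
\]
It follows that
\begin{equation}\label{e:b2}
\Delta_t-\Delta_{t'}=P+\sum\ip{a_i}{r_i}=\sum\ip{\eta_i}{r_i}.
\end{equation}
By \eqref{e:pyth} and \eqref{e:level},
\[
\|U_{t'}-U_t\|_{M_{t'}}^2=\sum\|r_i\|^2-(F_{t'}-F_t)\le D:=\sum(x^{-2}-\ell_i).
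\]
The Cauchy--Schwarz inequality then gives $P\le\sqrt{V_{t'}D}$.

Now use \eqref{e:b1}, \eqref{e:b2}, the identity $y-xy'=(y-xc)+xm$, and the bound $x\ip{a_i}{r_i}\le\|a_i\|$. We obtain
\begin{align*}
H_{t'}(x)-H_t(x)&\ge\sum\big\{g\|\eta_i\|^2-2(y-xc)\ip{\eta_i}{r_i}\big\}\\
&\qquad+\sum\big\{c^2\|a_i\|^2-2c\|a_i\|-\mathbf 1_{(i\notin S)}\big\}-2xmP\\
&\ge-(t'-t)\Big\{\frac{(y-xc)^2}{gx^2}+1\Big\}-2xmP\\
&\ge-(t'-t)\frac{R-Z(x)}{x^2}-2xm\sqrt{V_{t'}D}.
\end{align*}
The last line uses \eqref{e:cert}, or $x^2+1\le R$ when $x\le x_-$.

Next we change the argument of $H_{t'}$. By convexity of $y$ and by \eqref{e:level} at $k+1$,
\begin{align*}
H_{t'}(x_{k+1})-H_{t'}(x_k)&=2\int_{x_k}^{x_{k+1}}(L_{t'}-u\Delta_{t'})\,dy'(u)+\{g(x_k)-g(x_{k+1})\}V_{t'}\\
&\ge\{g(x_k)-g(x_{k+1})\}V_{t'}.
\end{align*}
Adding the two estimates and minimizing over $V_{t'}\ge0$ yields
\begin{equation}\label{e:charge}
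H_{t_k}(x_k)-H_{t_{k+1}}(x_{k+1})\le\sum\Big\{\frac{R-Z(x_k)}{x_k^2}+Z_\epsilon(x_k)\,\frac{x_k^{-2}-\ell_i}{\epsilon}\Big\}.
\end{equation}

\emph{Step 4: averaging.} Let $u_i$ be the fractional part of $\epsilon^{-1}\log\xi_i-\omega$. It is uniform on $[0,1)$. For step $i$ in block $k$ we have $x_k^{-2}=(1+\epsilon^2)e^{2\epsilon u_i}\ell_i$. By Lemma~\ref{l:cert}, its term in \eqref{e:charge} is at most
\begin{equation}\label{e:avg}
\ell_i\{R+(2u_i-1)Z(\xi_i)+O(\epsilon)\}.
\end{equation}
Each step $i>t_{\bar k}$ lowers $H(x_{\bar k})=2L+N-B$ by at most $1=(1+h)\ell_i\xi_i^2$. This is also bounded by \eqref{e:avg}, because $x_+\le\xi_i\le x_+e^\epsilon$.

Sum over all blocks, starting from a $k$ with $t_k=0$ and $x_k\le x_-$. Apply \eqref{e:ends} and take the expectation over $\omega$. The result is
\[
F_S-F_0\le\{R+O(\epsilon)\}\sum_i\ell_i\le\{R+O(\epsilon)\}(F_n-F_0).\qedhere
\]
\end{proof}

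\section{The Extremal Instances}\label{ap:low}
We first build a continuous trajectory from the equality cases in Appendix~\ref{ap:up}. A dot denotes $d/dt$.

\begin{lemma}\label{l:traj}
For every $\epsilon>0$ there are $\bar t>0$, positive, continuous, piecewise smooth functions $L,V,\sigma,q,f$ on $[0,\bar t]$ with $f<1$, and a piecewise smooth $\lambda\ge0$, such that
\begin{equation}\label{e:traj}
\dot L=\lambda-q,\qquad \dot V=q^2/f-(q+V/L)^2,\qquad \dot\sigma=-\sigma V/L^2,
\end{equation}
and
\begin{equation}\label{e:gap}
2Q-N-L(\bar t)^2/B>(R-\epsilon)\int\sigma^2 .
\end{equation}
Here $Q=L(0)\sigma(0)+\int\sigma\lambda$, $N=V(0)+\int q^2/f$, and $B=\int(1-f)$.
\end{lemma}
\begin{proof}
Use $c\in(0,1)$ as the parameter on $(x_-,x_+)$, and put
\[
\sigma=1/x,\quad Y=y/x,\quad \eta=(Y-c)/g,\quad w=m/\zeta,\quad q=\eta-w,\quad f=cq .
\]
By Lemma~\ref{l:cert}, $w$ is positive and bounded, and
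\begin{equation}\label{e:energy}
R\sigma^2=1+g\eta^2+mw .
\end{equation}
In Phase I, Lemma~\ref{l:ode} gives $x\eta=(1-xc)/(1-c^2)\in(1/2,1)$ and $xw=X'/2<1/2$. So $0<f<c/x<1$. In Phase II we have $q=(1-\nu^2)/(2\nu s)$, so $f=1+\nu'\in(0,1)$.

Let $\lambda=(3/2-f)/c$ in Phase I and $\lambda=0$ in Phase II. The derivative $m_c=dm/dc$ equals $1$ in Phase I and $2-\cot\psi\,(1+\nu^2)/\nu$ in Phase II. Hence, in both phases,
\begin{equation}\label{e:lam}
\lambda+q=\frac2m-\frac1c+\frac{m_c}{2c}.
\end{equation}
Define $L$, the time $t$, and $V$ by
\[
\frac{d\log L}{dc}=\frac{2c(\lambda-q)}m,\qquad \frac{dt}{dc}=\frac{2cL}m,\qquad V=Lw .
\]
Then $\dot L=\lambda-q$, and
\[
L\dot c=\frac m{2c},\qquad L\dot g=-m,\qquad L\dot\sigma=-w\sigma,\qquad L\dot Y=-w(m+g\eta).
\]
Differentiating $Y=c+g\eta$, and then \eqref{e:energy}, gives
\begin{align*}
gL\dot\eta&=m\{q-1/(2c)\}-wg\eta,\\
L\dot w&=-2w/m-2w^2+\eta^2-2\eta q+\eta/c-wm_c/(2c).
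\end{align*}
With \eqref{e:lam}, this yields $\dot V=(\lambda-q)w+L\dot w=q/c-\eta^2$. Thus \eqref{e:traj} holds.

The same formulas, with $Y\lambda=\sigma\lambda$, give two further identities:
\begin{align}
\frac d{dt}\{L(c-m/2)\}&=1-f,\label{e:c1}\\
\frac d{dt}\{2YL-gV\}&=2\sigma\lambda-q^2/f+(1-f)-R\sigma^2.\label{e:c2}
\end{align}
As $c\to0$, we have $f\to0$ and $d\log L/dc=(3-4f)/c$, so $L\to0$ and $V\to0$. As $c\to1$, the derivative $d\log L/dc=-2f/m$ is integrable, so $L$ tends to some $L_\infty\in(0,\infty)$. In that limit $Y\to1$ and $gV\to0$. The total time is finite.

Restrict to a compact interval of $c$, and shift time so that it starts at $0$. Let the interval increase to $(0,1)$. By \eqref{e:c1}, both $B$ and $L(\bar t)$ tend to $L_\infty$. By \eqref{e:c2}, $2Q-N+B-R\int\sigma^2\to2L_\infty$. Hence $2Q-N-L(\bar t)^2/B-R\int\sigma^2\to0$, which proves \eqref{e:gap}.
\end{proof}

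A \emph{system} consists of a diagonal matrix $M_0\succ0$, a budget $\bar t$, and finitely many vectors $z_i$, called types, each with a positive capacity. An \emph{allocation} $\mu$ gives each type a nonnegative mass within its capacity. Put $M(\mu)=M_0+\sum\mu_iz_iz_i^\top$. The \emph{score} of type $i$ is $\{z_i^\top M(\mu)^{-1}e_1\}^2$, where $e_1$ is the first basis vector.

A \emph{greedy path} is a coordinatewise nondecreasing path of allocations $\mu(t)$, $0\le t\le\bar t$, of total mass $t$, with the following property. If some type that is not exhausted at time $t$ has a strictly higher score than type $j$, then $\mu_j$ is constant near $t$.

\begin{lemma}\label{l:system}
For every $\epsilon>0$ there is a system, with allocations $\mu^{\mathrm g}$ and $\mu^{\mathrm o}$ of total mass $\bar t$, such that every greedy path ends at $\mu^{\mathrm g}$ and
\[
e_1^\top M(\mu^{\mathrm g})^{-1}e_1>(R-\epsilon)\,e_1^\top M(\mu^{\mathrm o})^{-1}e_1 .
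\]
\end{lemma}
\begin{proof}
\emph{Construction.} Divide the interval of Lemma~\ref{l:traj} into $K$ stages of length $\tau=\bar t/K$. Let $L_k$ and $f_k$ be the values at time $(k-1)\tau$. Let $q_k$ and $\lambda_k$ be the integrals of $q$ and $\lambda$ over stage $k$. Then $L_{k+1}=L_k-q_k+\lambda_k$, and $q_k<L_k$ when $K$ is large.

Take $d=K+2$ and $u=(1,\beta_0,\dots,\beta_K)$. We identify a type $z$ with the affine function $z^\top u$ of $\beta$, and a matrix $M$ with the quadratic function $u^\top Mu$. The minimum of this quadratic is $1/(e_1^\top M^{-1}e_1)$. Scores are proportional to the squared values of the types at the minimizer.

Fix a small $\iota>0$. Let $M_0$ be $\beta_0^2/V(0)+\iota(1+\beta_1^2+\dots+\beta_K^2)$. Starting from $E_1=\sigma(0)-\beta_0/L_1$, define for $k=1,\dots,K$
\begin{equation}\label{e:rec}
\begin{gathered}
A_k=E_k+\frac{\beta_k}{f_k},\qquad D_k=E_k-\frac{\beta_k}{1-f_k},\\
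L_{k+1}E_{k+1}=(1-\iota)(L_kE_k-q_kA_k+\lambda_k\sigma_k).
\end{gathered}
\end{equation}
The types are the $A_k$, with capacities $f_k\tau$; the decoys $D_k$, with capacities $(1-f_k)\tau$; and $E_{K+1}$, with capacity $B_K=\tau\sum(1-f_k)$. The number $\sigma_k$ is the value of $E_k$ at the minimizer when $A_1,D_1,\dots,A_k,D_k$ are used in full and no other type is used. Note that $E_k$ depends only on $\beta_0,\dots,\beta_{k-1}$.

The allocation $\mu^{\mathrm g}$ uses all the $A_k$ and $D_k$ in full. The allocation $\mu^{\mathrm o}$ uses all the $A_k$ and $E_{K+1}$ in full.

\emph{The greedy path.} Consider the reference path that uses $A_k$ and $D_k$ in the ratio $f_k:(1-f_k)$ during stage $k$. After time $t$ within that stage, it has added
\[
tE_k^2+t\beta_k^2/\{f_k(1-f_k)\}
\]
to the quadratic. So the minimizer has $\beta_k=\dots=\beta_K=0$, and there
\[
A_k=D_k=E_k=\chi_k/(1+t\Gamma_k).
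\]
Here $\chi_1=\sigma(0)$, $\chi_{k+1}=(1-\iota)\sigma_k$, and $\Gamma_k=\nabla E_k^\top\Omega_k^{-1}\nabla E_k$, where $\Omega_k$ is half the Hessian of the quadratic at the start of the stage.

Thus the $\sigma_k$ are positive and decreasing, and $E_k\ge\sigma_k$ during stage $k$. For $j\ge k$, \eqref{e:rec} shows that the value of $E_{j+1}$ is $1-\iota$ times a convex combination of the value of $E_j$ and $\sigma_j$. By induction, every later type has its value in $(0,(1-\iota)E_k]$.

Suppose a greedy path agrees with the reference path up to some time in $[(k-1)\tau,k\tau)$. By continuity, for a short time afterwards $A_k$ and $D_k$ have positive values and are the only types that grow. Let $\mu_A$ and $\mu_D$ be their masses, and put $J=\mu_A/f_k-\mu_D/(1-f_k)$. Stationarity in $\beta_k$ reads
\[
\{\iota+\mu_A/f_k^2+\mu_D/(1-f_k)^2\}\beta_k=-JE_k .
\]
If $J>0$, then $\beta_k<0$ and $A_k<D_k$, so $J$ decreases. If $J<0$, it increases in the same way. Hence $J$ remains $0$. So every greedy path coincides with the reference path, which ends at $\mu^{\mathrm g}$.

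\emph{The two values.} For fixed $K$, the quantities above are continuous as $\iota\downarrow0$, so we evaluate them in that limit. Put $V_k=L_k^2\Gamma_k$ and $\sigma_0=\sigma(0)$. Then $V_1=V(0)$, and
\[
\sigma_k=\frac{\sigma_{k-1}}{1+\tau\Gamma_k},\qquad
V_{k+1}=\frac{(L_k-q_k)^2\Gamma_k}{1+\tau\Gamma_k}+\frac{q_k^2(1-f_k)}{f_k\tau}.
\]
Up to $O(\tau^2)$ per step, this is Euler's scheme for the last two equations in \eqref{e:traj}. It therefore converges uniformly as $K\to\infty$. Stage $k$ raises the minimum of the quadratic by $\tau\sigma_{k-1}\sigma_k$. So the minimum for $\mu^{\mathrm g}$ tends to $\int\sigma^2$.

Summing \eqref{e:rec} gives the following identity in $\beta$:
\[
\beta_0+\sum_kq_kA_k+L_{K+1}E_{K+1}=Q_K:=L_1\sigma_0+\sum_k\lambda_k\sigma_k .
\]
Apply $\mu a^2\ge2va-v^2/\mu$ to each term of the quadratic for $\mu^{\mathrm o}$. This gives
\[
\frac{\beta_0^2}{V(0)}+\sum_kf_k\tau A_k^2+B_KE_{K+1}^2\ \ge\ 2Q_K-V(0)-\sum_k\frac{q_k^2}{f_k\tau}-\frac{L_{K+1}^2}{B_K}.
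\]
The right side tends to the left side of \eqref{e:gap}. Choose $K$ large and then $\iota$ small.
\end{proof}

\begin{lemma}\label{l:robust}
For the system of Lemma~\ref{l:system}, consider discrete runs indexed by $N\to\infty$. Suppose each type has $(\text{capacity}+o(1))N$ copies, and the run has $(\bar t+o(1))N$ steps. Let $\mu$ be the current counts divided by $N$. Suppose each step takes an available type whose score at $\mu$ is within a uniform $o(1)$ of the best available score. Then the final $\mu$ tends to $\mu^{\mathrm g}$.
\end{lemma}
\begin{proof}
After rescaling time by $N$ and interpolating, the paths are uniformly Lipschitz. So every subsequence has a further subsequence that converges uniformly. Suppose that in the limit, at time $t$, type $i$ is not exhausted and scores strictly above type $j$. For large $N$, type $i$ is then available, with a score gap bounded away from zero, on a fixed neighborhood of $t$. Type $j$ is not taken there. Hence the limit is a greedy path.
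\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:design}]
Use the initial matrix $NM_0$, take $\lceil N\cdot\text{capacity}\rceil$ copies of each type, and set $n=\lfloor N\bar t\rfloor$ and $W=e_1e_1^\top+I/N$. The leverages are $O(1/N)$. The one-step decrease in cost, multiplied by $N^2$, is the score plus a uniform $o(1)$. By Lemmas~\ref{l:system} and~\ref{l:robust}, the greedy cost eventually exceeds $R-\epsilon$ times the cost of a rounding of $N\mu^{\mathrm o}$.
\end{proof}

\section{Proofs for Adaptive Tests}\label{ap:stat}
In this appendix, implied constants may depend on $d,\delta,\Theta,c_0,C_0,n_0$. Under Assumption~\ref{a:1}, the weights $p_j(1-p_j)$ are uniformly Lipschitz and bounded away from $0$ on $\Theta$. With Assumption~\ref{a:2}, this gives $v_T(\theta)\asymp1/T$ uniformly in $\theta$. By the Sherman--Morrison formula, rule \eqref{e:rule} maximizes
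\begin{equation}\label{e:score}
s_j(\theta)=\frac{p_j(1-p_j)\,\|W^{1/2}\Lambda_t^{-1}\alpha_j\|^2}{1+p_j(1-p_j)\,\alpha_j^\top\Lambda_t^{-1}\alpha_j}
\end{equation}
at $\theta=\hat\theta_t$.

\begin{lemma}\label{l:growth}
Under Assumptions~\ref{a:1} and~\ref{a:2}, rule \eqref{e:rule} gives $\lambda_{\min}\{\Lambda_t(\theta)\}\gtrsim t$ for all $n_0\le t\le T$, all $\theta\in\Theta$, and all response sequences.
\end{lemma}
\begin{proof}
Let $A_t=\sum_{s\le t}\alpha_{j_s}\alpha_{j_s}^\top$, $\Lambda=\Lambda_t(\hat\theta_t)$, and $\lambda=\lambda_{\min}(\Lambda)\gtrsim1$. Each $\Lambda_t(\theta)$ is comparable to $A_t$ in the Loewner order, and $s_j(\hat\theta_t)\asymp\|\Lambda^{-1}\alpha_j\|^2$.

Suppose $t\le c_0T/(2C_0^2)$, and let $v$ be a unit eigenvector for $\lambda$. By Assumption~\ref{a:2}, some unused item has $(v^\top\alpha_j)^2\ge c_0/2$. So the selected discrimination $\alpha$ has $\|\Lambda^{-1}\alpha\|^2\gtrsim\lambda^{-2}$. It follows that
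\[
\|A_t^{-1}\alpha\|\gtrsim\alpha^\top A_t^{-1}\alpha\gtrsim\alpha^\top\Lambda^{-1}\alpha\ge\lambda\|\Lambda^{-1}\alpha\|^2\gtrsim\lambda^{-1}\gtrsim\tr A_t^{-1}.
\]
Hence $\tr A_t^{-1}-\tr A_{t+1}^{-1}\gtrsim(\tr A_t^{-1})^2$, and $1/\tr A_t^{-1}$ rises by at least a constant at each such step. For larger $t$, use the monotonicity of $A_t$.
\end{proof}

Let $\mathcal S_t(\theta)=\sum_{s\le t}\{Y_s-p_{j_s}(\theta)\}\alpha_{j_s}$ be the gradient of the log-likelihood. Under $P_\theta$ it is a martingale with bounded increments, and $\E_\theta\mathcal S_t\mathcal S_t^\top=\E_\theta\Lambda_t(\theta)$.

Consider any test for which $\lambda_{\min}(\Lambda_t)\gtrsim t$ on $\Theta$ for all responses. Strong concavity gives $\|\hat\theta_t-\theta\|\lesssim\|\mathcal S_t(\theta)\|/t$. By Azuma's inequality, there is $c_1>0$ such that
\begin{equation}\label{e:tail}
P_\theta(\|\hat\theta_t-\theta\|>u)\le2d\exp(-c_1tu^2)\qquad(\theta\in\Theta,\ u>0).
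\end{equation}
When $\hat\theta_T$ is an interior point, Taylor's theorem gives
\begin{equation}\label{e:taylor}
\mathcal S_T(\theta)=\Lambda_T(\theta)(\hat\theta_T-\theta)+O(T\|\hat\theta_T-\theta\|^2).
\end{equation}
The same expansion holds with $\Lambda_T(\hat\theta_T)$ in place of $\Lambda_T(\theta)$.

\begin{lemma}\label{l:risk}
Suppose Assumption~\ref{a:1} holds, $\theta$ is interior, and $\lambda_{\min}(\Lambda_T)\gtrsim T$ on $\Theta$ for all responses. Let $\bar\Lambda_T$ be deterministic and $0<\gamma\le1/2$. If $(1-\gamma)\bar\Lambda_T\preceq\Lambda_T(\theta)\preceq(1+\gamma)\bar\Lambda_T$ with probability tending to one, then
\[
\limsup_{T\to\infty}\Big|\big\{\WMSE(\hat\theta_T;\theta)/\tr(W\bar\Lambda_T^{-1})\big\}^{1/2}-1\Big|\le4\gamma\sqrt d .
\]
\end{lemma}
\begin{proof}
By \eqref{e:tail} and \eqref{e:taylor}, $\hat\theta_T-\theta$ and $\Lambda_T^{-1}\mathcal S_T$ differ by $O(1/T)$ in $L^2$. The fourth moments of $\mathcal S_T/\sqrt T$ are bounded, so events of vanishing probability can be ignored. On the event in the statement,
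\[
\|W^{1/2}(\Lambda_T^{-1}-\bar\Lambda_T^{-1})\mathcal S_T\|\le2\gamma\{\tr(W\bar\Lambda_T^{-1})\}^{1/2}\|\bar\Lambda_T^{-1/2}\mathcal S_T\|.
\]
The matrix $\E\mathcal S_T\mathcal S_T^\top$ lies between $(1-\gamma-o(1))\bar\Lambda_T$ and $(1+\gamma+o(1))\bar\Lambda_T$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
1. Let $t_0=\lceil T^{5/6}\rceil$. By Lemma~\ref{l:growth} and \eqref{e:tail}, with the stated probability we have $\|\hat\theta_t-\theta\|\le T^{-1/3}$ for all $t_0\le t\le T$. We work on this event.

All eigenvalues of $\Lambda_t$ are of order $t$, and $\|\Lambda_t(\hat\theta_t)^{-1}-\Lambda_t(\theta)^{-1}\|\lesssim T^{-1/3}/t$. Therefore $s_j(\hat\theta_t)=\{1+O(T^{-1/3})\}s_j(\theta)$, uniformly in $j$ and $t\ge t_0$. The denominator in \eqref{e:score} is $1+O(1/t_0)$.

Take $M_0=\Lambda_{t_0}(\theta)$, and define $z_j$ by $z_jz_j^\top=\mathcal I_j(\theta)$ for the items unused at time $t_0$. By \eqref{e:sm}, the last $n=T-t_0$ selections are $h$-greedy with $h=O(T^{-1/3})$.

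Let $\Lambda^{\mathrm o}$ be the information of an oracle test. Its smallest eigenvalue is of order $T$, since $v_T\lesssim1/T$. Let $S$ consist of $n$ of its items that are unused at time $t_0$. Then
\[
M_S\succeq\Lambda^{\mathrm o}-O(t_0)I\succeq\{1-O(T^{-1/6})\}\Lambda^{\mathrm o}.
\]
Lemma~\ref{l:main} now gives the claim.

2. We first show that
\begin{equation}\label{e:bu}
\WMSE(\hat\theta_T;\pi)\le R\int v_T\,\pi+o(1/T).
\end{equation}
Both $T\WMSE(\hat\theta_T;\theta)$ and $Tv_T(\theta)$ are uniformly bounded. By approximation in $L^1$, we may thus take $\pi$ to be smooth with compact support in the interior of $\Theta$.

Fix a response sequence. This fixes the items, $\hat\theta_T$, and $\hat\Lambda=\Lambda_T(\hat\theta_T)$. The vector field $\phi(\theta)=\hat\Lambda^{-1}W(\theta-\hat\theta_T)$ has divergence $\tr(W\hat\Lambda^{-1})$. Integrate it by parts against $\pi$ times the likelihood, and sum over response sequences. We get
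\[
\int\E_\theta\tr(W\hat\Lambda^{-1})\,\pi=-\int\E_\theta\{\phi^\top\mathcal S_T(\theta)\}\,\pi-\int(\E_\theta\phi)^\top\nabla\pi .
\]
By \eqref{e:tail} and \eqref{e:taylor}, the right side is $\WMSE(\hat\theta_T;\pi)+O(T^{-3/2})$. By the first statement, Lemma~\ref{l:growth}, and \eqref{e:tail}, the left side is at most $R\int v_T\pi+o(1/T)$. This proves \eqref{e:bu}.

It remains to show that every procedure satisfies
\begin{equation}\label{e:bl}
\WMSE(\tilde\theta_T;\pi)\ge\{1-o(1)\}\int v_T\,\pi .
\end{equation}
Let $\pi_0$ be a smooth density with finite Fisher information matrix $J_0$, supported in an interior ball of radius $\gamma$ about a point $\theta_0$. The van Trees inequality \cite{vt,gl} states that
\[
\E(\tilde\theta_T-\theta)(\tilde\theta_T-\theta)^\top\succeq\{\E\Lambda_T(\theta)+J_0\}^{-1},
\]
where both expectations also average over $\theta\sim\pi_0$. If $w_j$ is the overall probability that item $j$ is used, then $\E\Lambda_T(\theta)\preceq\{1+O(\gamma)\}\sum_jw_j\mathcal I_j(\theta_0)$.

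Consider all weights in $[0,1]^{\mathcal J_T}$ with sum $T$ and the same matrix $\sum_jw_j\mathcal I_j(\theta_0)$. An extreme point of this polytope has at most $d(d+1)/2+1$ fractional coordinates (compare \cite{wys}). So that matrix is within $O(1)$ of $\Lambda_S=\sum_{j\in S}\mathcal I_j(\theta_0)$ for some $S$ of size $T$. Hence
\[
\WMSE(\tilde\theta_T;\pi_0)\ge\{1-O(\gamma)\}\tr[W\{\Lambda_S+O(1)I\}^{-1}].
\]
If $\lambda_{\min}(\Lambda_S)\le\sqrt T$, the trace is of larger order than $1/T$. Otherwise it is at least $\{1-o(1)\}v_T(\theta_0)$. In both cases the risk is at least $\{1-O(\gamma)-o(1)\}\int v_T\pi_0$.

A continuous density dominates a finite positive combination of such densities $\pi_0$ with total mass at least $1-\gamma$. Letting $\gamma\downarrow0$ proves \eqref{e:bl}.

3. Let $\mathcal I_\infty$ be the limit. It is positive definite by Lemma~\ref{l:growth}, and it is also the limit of $\Lambda_T(\theta)/T$ by \eqref{e:tail}. Lemma~\ref{l:risk} gives $T\WMSE(\hat\theta_T;\theta)\to\tr(W\mathcal I_\infty^{-1})$. By the first statement, this is at most $R\liminf_TTv_T(\theta)$.
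\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take the system of Lemma~\ref{l:system}. We turn it into an item pool and make the rule assemble $M_0$ by itself.

\emph{Coordinates.} Write $z=(z^I,z^N)\in\mathbb R\times\mathbb R^{d-1}$. Consider the finite list formed by the types and the basis vectors. Changing the sign of $z$ does not change $zz^\top$. So, for a generic $v$, we may assume that each listed vector has $v^\top z^N>0$, or else has $z^N=0$ and $z^I>0$. Define
\[
\mathcal D_az=\big(z^I+a_0\,v^\top z^N,\ \ a\{z^N+a_0(v^\top z^N)\mathbf 1\}\big),\qquad a\ge2 .
\]
For a fixed large $a_0$, this map is invertible and sends every listed vector into the nonnegative orthant. Since $\mathcal D_ae_1=e_1$,
\[
W_a:=\mathcal D_a^{-1}W\mathcal D_a^{-\top}\to e_1e_1^\top\qquad(a\to\infty).
\]

\emph{The pool.} Let $H$ be large, and put $N=T/(\bar t+H^{-2}\tr M_0)$. Include $\lceil N\cdot\text{capacity}\rceil$ items of each type. For each $i$, also include $\lceil N(M_0)_{ii}/H^2\rceil$ \emph{axis items} with vector $\pm He_i$, signed as above. The starting items are one axis item for each $i$.

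An item with vector $z$ receives the discrimination $\varsigma\mathcal D_az$. Choose $\varsigma>0$ and distinct difficulties, all so close to $0$ that
\[
\omega_j(\theta):=4p_j(\theta)\{1-p_j(\theta)\}\in[1-1/a,1]\qquad(\theta\in\Theta).
\]
The numbers $a$, $H$, and $\varsigma$ do not depend on $T$. Let $\hat M=\sum\omega_jz_jz_j^\top$ over the administered items, with weights evaluated at $\hat\theta_t$. The rule maximizes
\begin{equation}\label{e:zs}
\frac{\omega_j\|W_a^{1/2}\hat M^{-1}z_j\|^2}{1+\omega_jz_j^\top\hat M^{-1}z_j}.
\end{equation}

\emph{The axis items come first.} While only axis items have been used, $\hat M$ is diagonal with $\hat M_{ii}\ge H^2/2$. An available item on axis $i$ has value at least $H^2(W_a)_{ii}/(6\hat M_{ii}^2)$ in \eqref{e:zs}. A non-axis item has value $O(1/\min_i\hat M_{ii}^2)$, with a constant independent of $H$.

An exhausted axis has $\hat M_{ii}\ge N(M_0)_{ii}/2$, and an available axis has $\hat M_{ii}\le N(M_0)_{ii}$. So the minimum of $\hat M_{ii}$ over the available axes is within a fixed factor of the minimum over all axes. For $H=H(a)$ large enough, all axis items are therefore administered first.

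\emph{The rest of the test.} From then on $\hat M/N=M(\mu)+O(1/a)+O(H^2/N)$, where $\mu$ is the vector of type counts divided by $N$. Thus $N^2$ times \eqref{e:zs} approaches the score uniformly when $a\to\infty$ and $N/H^2\to\infty$. Lemma~\ref{l:robust} applies along every such sequence. Hence the final allocation satisfies
\[
\lim_{a\to\infty}\ \limsup_{T\to\infty}\ \max_{\text{responses}}\|\mu-\mu^{\mathrm g}\|=0 .
\]

\emph{Comparison.} The nonadaptive test takes all axis items and all items of the types used by $\mu^{\mathrm o}$. We drop $O(1)$ of them to obtain length $T$. This test also verifies Assumption~\ref{a:2}.

Given $\gamma>0$, take $a$ large and then $T$ large. For all $\theta$ and all responses, the information matrices of the two tests are within Loewner factors $1\pm\gamma$ of
\[
\tfrac14\varsigma^2N\,\mathcal D_aM(\mu^{\mathrm g})\mathcal D_a^\top
\qquad\text{and}\qquad
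\tfrac14\varsigma^2N\,\mathcal D_aM(\mu^{\mathrm o})\mathcal D_a^\top .
\]
The criterion values of these two matrices have the ratio
\[
\tr\{W_aM(\mu^{\mathrm g})^{-1}\}\big/\tr\{W_aM(\mu^{\mathrm o})^{-1}\}.
\]
By Lemma~\ref{l:system}, its limit as $a\to\infty$ exceeds $R-\epsilon$. Taking $\gamma$ small proves the statement about $v_T$. Lemma~\ref{l:risk}, applied to both tests, gives the statement at each interior $\theta$. The two displayed matrices do not depend on $\theta$, and $T\WMSE$ is uniformly bounded by \eqref{e:tail}. Fatou's lemma and its reverse form then give the statement for every density $\pi$.
\end{proof}

\end{document}
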